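\documentclass[11pt]{amsart}
\usepackage{amsthm,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\HH{{\mathbb H}}
\def\e{{\varepsilon}}
\def\dint{\textup{d}}

\begin{document}

\title{Non-monotonicity of functionals of hyperbolic random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Let $K$ be a convex body, i.e.\ a compact convex set with interior points, in the hyperbolic space $\HH^d$, $d\ge2$. Choose $n$ independent points in $K$, uniformly with respect to hyperbolic volume $V$, and denote their convex hull by $K_n$. We use the Klein model. Thus $\HH^d$ is the open unit ball of $\R^d$, convex hulls are the Euclidean ones, and
$$V(A)=\int_A(1-|x|^2)^{-(d+1)/2}\,\dint x .$$
So $K_n$ is an ordinary random polytope, generated by a beta-type density restricted to $K$. For its asymptotic behaviour see Besau, Ludwig and Werner \cite{BLW} and Besau and Th\"ale \cite{BT}.

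Beermann and Reitzner \cite{BR} discuss two questions for Euclidean random polytopes. The first is whether the expected volume grows with $K$, at least for large $n$. The second is whether the expected number $\E f_j$ of $j$-faces grows with $n$. They prove the latter for the facets of Gaussian polytopes and of random polytopes in a ball.

This note shows how much of this survives in negative curvature. The theorem on facets remains true for hyperbolic balls. For general hyperbolic convex bodies both questions have a negative answer in every dimension $d\ge2$. We also determine the size of the failure for facets. Over all bodies and all $m\ge n$, the supremum of $\E f_{d-1}(K_n)/\E f_{d-1}(K_m)$ is
$$n^{\lfloor d/2\rfloor-1+o(1)} .$$
The bodies in our examples depend on $n$. The results are stated in Sections 2 and 3 and proved in the Appendix.

Throughout, $q=\lfloor d/2\rfloor$. The letters $c,C$ denote positive constants which depend only on $d$ unless stated otherwise, and $a\asymp b$ means $ca\le b\le Ca$.

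\section{The volume with respect to set inclusion}

Meckes asked whether enlarging a Euclidean convex body enlarges the expected volume of a random simplex. Rademacher \cite{Rad} showed that it does in the plane, and that it need not for $d\ge4$. Kunis, Reichenwallner and Reitzner \cite{KRR} gave a counterexample for $d=3$. By Groemer's inequality \cite{Gro}, the Euclidean statement always holds up to a factor depending on $d$, for any number of points. In \cite{BR} it is asked whether it holds exactly once $n$ exceeds a threshold, which may depend on the smaller body.

In hyperbolic space there is no such threshold, and no constant factor restores the inequality.

\begin{theorem}\label{th:vol}
Let $d\ge2$. For every convex body $K\subset\HH^d$, every $n\ge d+1$ and every $\e>0$ there is a convex body $L\subset\HH^d$ with $K\subset L$ and $\E V(L_n)<\e$.
\end{theorem}

\section{The number of faces with respect to $n$}

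The question whether $\E f_0$ increases with $n$ in a Euclidean convex body was raised by Vu \cite{Vu}. It has been answered affirmatively by Devillers et al.\ \cite{DGGMR} for $d=2$, by Aiger \cite{Aig} for $d=3$, and by Pafis and Tziotziou \cite{PT} for all $d$. By a theorem of B\'ar\'any \cite{Bar}, all expected face numbers have the same order, so none of them can drop by more than a constant factor.

The method of \cite{BR} was carried over to beta and beta-prime distributions, and to the halfsphere, by Bonnet et al.\ \cite{Bon}. Faces of all dimensions in the Gaussian and beta-type models are treated in \cite{KT,KTZ}. These papers do not cover hyperbolic balls, where the distributions induced on different sections are not rescaled copies of each other. The conclusion holds nevertheless.

\begin{theorem}\label{th:ball}
If $K$ is a ball in $\HH^d$, $d\ge2$, then $\E f_{d-1}(K_n)$ is strictly increasing for $n\ge d+1$.
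\end{theorem}

Cutting a ball with $d+1$ hyperplanes can destroy the monotonicity of every face number.

\begin{theorem}\label{th:drop}
\textup{(a)} Let $\kappa>1$ and let $N$ be sufficiently large in terms of $\kappa$. There is a convex body $K\subset\HH^2$, the intersection of a disc with three halfplanes, such that
$$\E f_0(K_{n+1})<\E f_0(K_n)\qquad\text{for all } N\le n\le\kappa N .$$

\textup{(b)} Let $d\ge3$. For arbitrarily large $Z$ there are integers $n<m$ and a convex body $K\subset\HH^d$, the intersection of a ball with $d+1$ halfspaces, such that
$$\E f_j(K_n)\ge Z,\qquad \E f_j(K_m)\le C(\log Z)^{j+1}\qquad\text{for all }0\le j\le d-1 .$$
\end{theorem}

A weak form of monotonicity does hold for all bodies, and its exponents are best possible.

\begin{theorem}\label{th:size}
\textup{(a)} For $d\ge2$, every convex body $K\subset\HH^d$ and $d+1\le n\le m$,
\begin{align}
\E f_{d-1}(K_n)&\le C\,n^{q-1}(\log n)^d\;\E f_{d-1}(K_m),\label{eq:up1}\\
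\E f_0(K_n)&\le C(\log n)^d\,\big(\E f_0(K_m)\big)^q.\label{eq:up2}
\end{align}

\textup{(b)} For $d\ge4$ and every large $n$ there are a convex body $K\subset\HH^d$ and an integer $m$ with $n<m\le Cn\log n$ such that
$$\E f_{d-1}(K_n)\ge c\,n^{q},\qquad \E f_{d-1}(K_m)\le C\,n(\log n)^d .$$

\textup{(c)} For $d\ge4$ and every large $k$ there are a convex body $K\subset\HH^d$ and integers $n<m$ with $n\le k^C$ such that
$$\E f_0(K_n)\ge c\,k^q,\qquad \E f_0(K_m)\le C\,k\log k .$$
\end{theorem}

By the Dehn--Sommerville relations, simplicial $d$-polytopes satisfy $f_j\asymp f_{d-1}$ for $q-1\le j\le d-1$. Hence for these $j$ and all $d\ge2$,
$$\sup_{K\subset\HH^d}\ \sup_{m\ge n}\ \frac{\E f_j(K_n)}{\E f_j(K_m)}=n^{q-1+o(1)}\qquad(n\to\infty).$$
By (b), a uniform random polytope in $\HH^d$, $d\ge4$, can have the largest order of facets allowed by the upper bound theorem, and be almost linear in size after the sample has grown by a logarithmic factor. By (c), the power $q$ in \eqref{eq:up2} cannot be lowered for $d\ge4$, even at the cost of further powers of $\log n$.

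The closest earlier examples are due to B\'ar\'any, Fradelizi, Goaoc, Hubard and Rote \cite{BFGHR}. They use a measure on two concentric circles, for which rare outer points swallow many vertices. They also note that orthogonal circles in $\R^4$ produce quadratically many edges. We borrow both ideas. The new ingredient is that uniform distributions on hyperbolic convex bodies can imitate atoms at extreme points. Expected face numbers that decrease with an intensity parameter occur in a different hyperbolic model, the beta-star polytopes of Godland, Kabluchko and Th\"ale \cite{GKT}, which come from an infinite Poisson process. We know of no earlier counterexample for uniform points in a convex body of constant curvature.

We leave open whether the supremum above is bounded for $d=2$. Our examples also do not decide the Euclidean question for facets in dimensions $d\ge4$.

\section{Appendix: Proofs}

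We write $\rho$ for the hyperbolic distance and $\mu_K$ for the uniform distribution on $K$. We first collect three tools.

\medskip\noindent\emph{Compact simplices.}
Let $S=[v_0,\dots,v_d]$ be a simplex in $\HH^d$. Passing to the hyperboloid model, write $x\in S$ as $x=\sum\lambda_iv_i$, where $\lambda_i\ge0$ and
$$A(\lambda):=\sum_{i,j}\lambda_i\lambda_j\cosh\rho(v_i,v_j)=1 .$$
Since $\cosh\rho(x,v_i)=\sum_j\lambda_j\cosh\rho(v_i,v_j)$, we have
\begin{equation}\label{eq:w}
w_i:=\lambda_i\cosh\rho(x,v_i)\ge0,\qquad w_0+\dots+w_d=1 .
\end{equation}
The volume of a subset of the hyperboloid is proportional to the Lebesgue measure of the cone joining it to the origin. Hence in the coordinates $y_j=\lambda_j/\lambda_0$ the measure $\mu_S$ has a density on $(0,\infty)^d$ proportional to $A(1,y)^{-(d+1)/2}$.

We also use that simplices are thin, which is the phenomenon behind the volume bound of Benjamini and Eldan \cite{BE}:
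\begin{equation}\label{eq:star}
\rho(x,Y)\le d\quad\text{for all }x\in S,\qquad\text{where }Y=\textstyle\bigcup_l[v_0,v_l].
\end{equation}
Indeed, suppose that $x'\in[v_0,\dots,v_{i-1}]$ is within distance $i-1$ of $z\in Y$. By convexity of the distance, $[x',v_i]$ is within distance $i-1$ of $[z,v_i]$. Each side of a hyperbolic triangle is within distance $1$ of the union of the other two, so $[z,v_i]$ is within distance $1$ of $Y$. Induction on $i$ gives \eqref{eq:star}.

\medskip\noindent\emph{Ideal polytopes.}
A $d$-polytope $Q$ is ideal if its vertices lie on the unit sphere. In an ideal simplex with vertices $\xi_i$ and Euclidean barycentric coordinates $\lambda_i$,
\begin{equation}\label{eq:bary}
1-|x|^2=\sum_{i<j}\lambda_i\lambda_j|\xi_i-\xi_j|^2 .
\end{equation}
Where $\lambda_0$ is the largest coordinate,
\begin{equation}\label{eq:cusp}
\sum_{i<j}\lambda_i\lambda_j\asymp|y|,\qquad y=(\lambda_1,\dots,\lambda_d).
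\end{equation}
As $(d+1)/2<d$, ideal polytopes have finite volume, so $\mu_Q$ and $Q_n$ are defined. Let $\nu_Q$ be the uniform distribution on the vertices of $Q$.

\begin{lemma}\label{le:atom}
Let $Q$ be an ideal polytope with $0$ in its interior, and let $0<b\le1$. There is a sequence of convex bodies $K^\e\subset\HH^d$, $\e\to0$, whose uniform distributions converge weakly to $(1-b)\mu_Q+b\nu_Q$. If $Q$ is a Euclidean regular simplex, each $K^\e$ can be taken to be the intersection of a ball with $d+1$ halfspaces.
\end{lemma}

\begin{proof}
The case $b=1$ follows from the case $b<1$ by a diagonal argument, so let $b<1$. Let $\xi_1,\dots,\xi_k$ be the vertices, and define $a>0$ by $ka/(V(Q)+ka)=b$. Choose disjoint closed Euclidean balls $U_i$ of equal radius centred at the $\xi_i$. There is $r_0<1$ such that, for small $\e$, every $x\in(1+\e)Q$ with $|x|\ge r_0$ lies in the interior of some $U_i$. For $r_0<r_i<1$ put
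$$K^\e=(1+\e)Q\setminus\bigcup_i\{x\in U_i:|x|>r_i\}.$$
This is a compact subset of the open unit ball. To see that it is convex, suppose that a segment in $(1+\e)Q$ contains a point $z\in U_i$ with $|z|>r_i$. The norm does not decrease from $z$ towards one of the endpoints. This part of the segment stays in $\bigcup_jU_j$, hence in $U_i$, and so that endpoint is not in $K^\e$.

Since $\xi_i$ is interior to $(1+\e)Q$, the volume $V(K^\e\cap U_i)$ tends continuously to infinity as $r_i\to1$. For fixed $r_i<1$, its limit as $\e\to0$ is at most $V(Q\cap U_i)$. So for small $\e$ we can choose $r_i=r_i(\e)$ with
$$V(K^\e\cap U_i)=V(Q\cap U_i)+a,$$
and then $r_i(\e)\to1$. Outside any fixed neighbourhood of the vertices, $K^\e$ eventually coincides with $(1+\e)Q$ and lies in a fixed compact subset of $\HH^d$. There $V|_{K^\e}$ converges to $V|_Q$. Hence $V|_{K^\e}\to V|_Q+a\sum\delta_{\xi_i}$ weakly. For the regular simplex all $r_i$ can be chosen equal, which gives the last claim.
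\end{proof}

Whenever we use this lemma, we couple the samples by Skorokhod's theorem, independently for each $i$. Thus $X_i^\e$ is uniform in $K^\e$, and $X_i^\e\to X_i$ almost surely, where $X_i$ has the limit distribution. We call $X_i$ \emph{ideal} if it is a vertex of $Q$. Suppose that $P=[X_1,\dots,X_n]$ is $d$-dimensional. Taking limits of vertices and facet hyperplanes shows that for small $\e$:
\begin{itemize}
\item[(i)] $f_0(K_n^\e)\ge f_0(P)$ and $f_{d-1}(K_n^\e)\ge f_{d-1}(P)$, with equality if the $X_i$ are in general position;
\item[(ii)] the limits of the vertices of any facet of $K_n^\e$ lie in one facet of $P$.
\end{itemize}
For fixed $n$ the face numbers are bounded, so Fatou's lemma applies to both upper and lower limits.

\medskip\noindent\emph{An integral identity.}
For a bounded function $g$ put
$$I(n)=\binom nd\int_0^1(1-s)^{n-d}g(s)\,\dint s .$$
As in \cite{BR},
\begin{equation}\label{eq:incr}
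I(n)-I(n-1)=\frac1n\binom nd\int_0^1(1-s)^{n-d-1}(d-ns)g(s)\,\dint s .
\end{equation}
For $g(s)=s^{d-1}$ we have $I(n)=1/d$ for all $n\ge d$, so the integral in \eqref{eq:incr} vanishes.

\subsection{The Case of Nested Bodies}
We prove Theorem \ref{th:vol}. Let $H=\{x_d=0\}$. We claim that every simplex $S=[v_0,\dots,v_d]$ in $\HH^d$ satisfies
\begin{equation}\label{eq:flat}
V(S)\le C\sum_i\sinh\rho(v_i,H).
\end{equation}
Mark on each edge $[v_0,v_l]$ the points $z$ at integer distance from $v_0$. By \eqref{eq:star}, the balls of radius $d+1$ around them cover $S$. The hyperbolic sine of the signed distance to $H$ is a linear function on the hyperboloid. So by \eqref{eq:w}, a point $x\in S$ in the ball around $z$ satisfies
$$\rho(x,H)\le\sum_i\frac{\sinh\rho(v_i,H)}{\cosh\rho(x,v_i)}\le C\sum_ie^{-\rho(z,v_i)}\sinh\rho(v_i,H).$$
The part of a ball of radius $d+1$ within distance $t$ of $H$ has volume at most $Ct$. Moreover $\sum_ze^{-\rho(z,v_i)}\le C$, because a ball of radius $r$ contains at most $d(2r+1)$ marked points. Summing over $z$ gives \eqref{eq:flat}.

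By Carath\'eodory's theorem it follows that
$$\E V(L_n)\le Cn^{d+1}\,\E\sinh\rho(X,H)$$
for any convex body $L$, where $X$ is uniform in $L$. Choose $\beta$ with $\beta(1-|x|^2)\ge1$ on $K$. For $\delta>0$ and $r<1$ put
$$L=\big\{x:\ |x|\le r,\ \ |x_d|\le\delta\sqrt{1-|x|^2}+\beta(1-|x|^2)\big\}.$$
The bound on $|x_d|$ is a concave function of $x$, so $L$ is convex, and it contains $K$ if $r$ is close to $1$. On $L$,
$$\sinh\rho(x,H)=\frac{|x_d|}{\sqrt{1-|x|^2}}\le\delta+\beta\sqrt{1-|x|^2}.$$
The set $\{\sinh\rho(\cdot,H)\le\delta\}$ has infinite volume. Hence $V(L)\to\infty$ and $|X|\to1$ in probability as $r\to1$. Thus $\limsup_{r\to1}\E V(L_n)\le Cn^{d+1}\delta$, and $\delta$ was arbitrary. \qed

\subsection{The Case of Balls}
We prove Theorem \ref{th:ball}. Let $K=\{|x|\le R\}$ with $R<1$. In this subsection constants may depend on $R$. Let $\psi$ be the density of the first coordinate under $\mu_K$, and put $s=\int_{-R}^p\psi$. Let $\Delta(p)$ be the expected Euclidean $(d-1)$-volume of a simplex spanned by $d$ independent points with the conditional distribution on $\{x_1=p\}$. The Blaschke--Petkantschin computation in \cite[Section 4]{BR} gives
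$$\E f_{d-1}(K_n)=c\binom nd\int_0^1(1-s)^{n-d}\Lambda(s)^{d-1}\dint s,\qquad\Lambda(s)=\psi(p)\Delta(p)^{1/(d-1)} .$$
It suffices to show that $\Lambda(s)/s$ is strictly decreasing. For then the integral in \eqref{eq:incr}, with $g=\Lambda^{d-1}$, is strictly larger than the one obtained from the linear function that agrees with $\Lambda$ at $0$ and $d/n$. The latter integral is zero.

Define $r>0$ by $1-p^2=(1-R^2)\cosh^2r$, and parametrize the section by
$$x=\Big(p,\ \sqrt{1-p^2}\,\frac{z}{\sqrt{1+|z|^2}}\Big),\qquad z\in\R^{d-1},\ |z|\le\sinh r .$$
The density $(1-|x|^2)^{-(d+1)/2}$ times the Euclidean area element equals $(1-p^2)^{-1}\dint z$. Therefore
$$\psi(p)=c\,\frac{\sinh^{d-1}r}{\cosh^2r},\qquad\Lambda=c\,h(r)\ell(r),\qquad h(r)=\frac{\sinh^dr}{\cosh r}.$$
Here $\ell(r)^{d-1}$ is the expected volume of the simplex with vertices
$$u_i\,(1+|u_i|^2\sinh^2r)^{-1/2},\qquad i=1,\dots,d,$$
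where the $u_i$ are independent and uniform in the unit ball of $\R^{d-1}$. Given the norms $|u_i|$, the expected volume of $[t_1u_1,\dots,t_du_d]$ is even and convex in each $t_i$, hence nondecreasing in $t_i\ge0$. So $\ell(r)$ is nonincreasing and $\ell(r)\sinh r$ is nondecreasing.

For $p\ge0$, the radius $r$ decreases as $s$ increases. Hence $\Lambda$ is nonincreasing there, and $\Lambda/s$ is strictly decreasing. For $p<0$, the radius increases with $s$, and $\dint s=c\,h(r)\,\dint r/|p(r)|$. Thus
$$\frac s\Lambda=\frac c{\ell(r)}\int_0^r\frac{h(r-t)}{h(r)}\,\frac{\dint t}{|p(r-t)|}.$$
The function $h$ is log-concave and $|p(\cdot)|$ is decreasing. So the integrand increases with $r$, and $s/\Lambda$ is strictly increasing. \qed

\subsection{The Case of the Plane}
We prove Theorem \ref{th:drop}(a). Let $Q$ be the regular ideal triangle, whose area is $\pi$, and let $\xi$ be one of its vertices. Put
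$$F(n)=\E f_0(Q_n),\qquad G(n)=\E f_0([Q_n,\xi]).$$
We first show that
\begin{equation}\label{eq:FG}
F(n)\to\frac{3(\pi^2+4)}8,\qquad G(n)-F(n)\to-\gamma,\qquad\gamma:=\frac{\pi^2-4}8>0,
\end{equation}
and that the increments of $F$ and $G$ are $o(1/n)$.

Let $I_1(n)$ be the expected number of edges of $Q_n$ whose outer halfplane contains $\xi$ and no other vertex of $Q$. Let $I_2(n)$ be the expected number whose outer halfplane contains exactly the two other vertices. Adding $\xi$ replaces the edges visible from $\xi$ by two new ones. So by symmetry
$$F=3I_1+3I_2,\qquad G=F+2-I_1-2I_2 .$$
Consider the ordered pairs of points of $Q$ whose line separates $\xi$ from the other two vertices. Let $a(s)\,\dint s$ be the $V\otimes V$-measure of those for which the area on the side of $\xi$ lies in $\dint s$. Then $I_1$ and $I_2$ are the integrals $I(n)$ with $d=2$ and
$$g_1(s)=a(\pi s)/\pi,\qquad g_2(s)=a(\pi-\pi s)/\pi .$$

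To compute $a$, use the upper halfplane with vertices $0$, $1$ and $\xi=\infty$. The relevant lines are the semicircles with centre $x_0$ and radius $r$ given by
$$x_0=r\cos\alpha_1,\qquad1-x_0=r\cos\alpha_2,\qquad\alpha_1,\alpha_2>0,\quad\alpha_1+\alpha_2<\pi .$$
Such a line cuts off the area $s=\pi-\alpha_1-\alpha_2$, and its chord has length $\sigma$ with
$$\sinh\sigma=\frac{\cos\alpha_1+\cos\alpha_2}{\sin\alpha_1\sin\alpha_2}.$$
If $t_1,t_2$ are arc length coordinates of two points on the line, the measure on pairs is (see \cite{San}, or compute the Jacobian)
$$\sinh|t_1-t_2|\,\dint t_1\dint t_2\,\frac{\dint x_0\,\dint r}{r^2},\qquad\text{and}\qquad\frac{\dint x_0\,\dint r}{r^2}=\frac{\dint\alpha_1\dint\alpha_2}{\sinh\sigma}.$$
Integration over the chord leaves $2(1-\sigma/\sinh\sigma)\,\dint\alpha_1\dint\alpha_2$. With $u=\alpha_1+s/2$ we have $\tanh(\sigma/2)=\sin(s/2)/\sin u$. Hence
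$$a(s)=4\int_{s/2}^{\pi/2}\chi\Big(\frac{\sin(s/2)}{\sin u}\Big)\dint u,$$
where
$$\chi(z)=1-\frac{(1-z^2)\operatorname{artanh}z}{z}=\sum_{i\ge1}\frac{2z^{2i}}{4i^2-1}.$$
Note that $0\le\chi(z)\le z^2$ and $\chi(1)=1$. The substitution $u=st/2$ and dominated convergence give, as $s\to0$,
$$\frac{a(s)}s\to2\int_1^\infty\chi(1/t)\,\dint t=\sum_{i\ge1}\frac4{(2i-1)^2(2i+1)}=\frac{\pi^2}4-1 .$$
Also $a(\pi-s)/s\to2$. So $g_1(s)=2\gamma s+o(s)$ and $g_2(s)=2s+o(s)$. By \eqref{eq:incr} and the remark following it, $I_1\to\gamma$ and $I_2\to1$, with increments $o(1/n)$. This proves \eqref{eq:FG} and the claim on increments.

Now apply Lemma \ref{le:atom} with $b=\theta/(\kappa N)$, where $\theta>0$ is a small absolute constant. For $N\le n\le\kappa N$ we have $\theta/\kappa\le nb\le\theta$. Put $D^\e=f_0(K^\e_{n+1})-f_0(K^\e_n)$, and let $M$ be the number of ideal points among $X_1,\dots,X_{n+1}$. If $M\le1$, these points are in general position. By (i), $\E[D^\e;M\le1]$ therefore converges to
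\begin{multline*}
(1-b)^{n+1}\big(F(n+1)-F(n)\big)+b(1-b)^n\big(G(n)-F(n)\big)\\
+nb(1-b)^n\big(G(n)-G(n-1)\big).
\end{multline*}
This is at most $b\,(-(1-\theta)\gamma+o(1))$ as $N\to\infty$, uniformly in our range of $n$.

For $M\ge2$ we use that $D^\e$ is at most the indicator of the event that $X^\e_{n+1}$ is a vertex of $K^\e_{n+1}$. By exchangeability,
$$\E[D^\e;M\ge2]\le\frac{\E[f_0(K^\e_{n+1});M\ge2]}{n+1}.$$
The number of vertices is at most $M$ plus the number of vertices of the hull of those $X_i^\e$ with non-ideal limit. Hence the upper limit of the right side is at most
$$\frac{\E[M+\sup F;\,M\ge2]}{n+1}\le\frac{C\,\E M(M-1)}{n+1}=Cnb^2\le C\theta b .$$
Choose $\theta$ with $C\theta<(1-\theta)\gamma$, then $N$ large, and finally $\e$ small. Then $\E D^\e<0$ for each of the finitely many $n$ in question. \qed

\subsection{The Case of Higher Dimensions}
The next lemma shows that rare atoms remove almost all vertices of a random polytope in an ideal polytope.

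\begin{lemma}\label{le:coll}
Let $Q$ be an ideal polytope with $k$ vertices and with $0$ in its interior, and let $n\ge d+1$. There are $m>n$ and a convex body $K$, of the form given in Lemma \ref{le:atom}, such that
$$Z:=\E f_0(K_n)\ge\tfrac14\,\E f_0(Q_n),\qquad\E\big[f_0(K_m)^d\big]\le C\big(k\log(kZ)\big)^d .$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{le:atom} with $b=1/(2n)$. Passing to a subsequence, assume that $\E f_0(K^\e_n)\to Z_0$. With probability at least $1/2$ none of the first $n$ points is ideal, so $Z_0\ge\frac12\E f_0(Q_n)$. For small $\e$ we have $Z_0/2\le\E f_0(K_n^\e)\le2Z_0$. Put
$$t=\lceil6dk\log(kZ_0)\rceil,\qquad m=tn .$$
Let $\mathcal A$ be the event that some vertex of $Q$ does not occur among $X_1,\dots,X_m$. Then $\P(\mathcal A)\le ke^{-t/(2k)}\le Z_0^{-2d}$.

Outside $\mathcal A$ we have $[X_1,\dots,X_m]=Q$, and the non-ideal points are interior to $Q$. So for small $\e$ the number $f_0(K^\e_m)$ is at most the number of ideal points. This is a binomial variable with mean $t/2$, and its $d$-th moment is at most $Ct^d$.

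To handle $\mathcal A$, place any $2d$ given sample points into $2d$ disjoint groups of size $n$, one in each group. If all of them are vertices of $K_m^\e$, then each is a vertex of the hull of its group. These are independent events of probability at most $2Z_0/n$. Hence the factorial moment of order $2d$ of $f_0(K_m^\e)$ is at most $(2tZ_0)^{2d}$, and $\E[f_0(K_m^\e)^{2d}]\le C(tZ_0)^{2d}$. The Cauchy--Schwarz inequality gives $\E[f_0(K_m^\e)^d;\mathcal A]\le Ct^d$. Take $K=K^\e$ with $\e$ small.
\end{proof}

We now prove Theorem \ref{th:drop}(b). Every simplicial $d$-polytope satisfies $f_0\le f_j\le f_0^{j+1}$ for $j\le d-1$. By Lemma \ref{le:coll} it therefore suffices to show that $\E f_0(Q_n)\to\infty$ for the regular ideal simplex $Q$ in dimension $d\ge3$.

By \eqref{eq:bary} and \eqref{eq:cusp}, the density of $\mu_Q$ is of order $|y|^{-(d+1)/2}$ where $\lambda_0\ge1/2$. For an integer $i\ge1$ and $0<t\le1/(4d)$ consider the box and the cap
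\begin{align*}
R_i&=[t,2t]^{d-1}\times[4^{-i}t,\,2\cdot4^{-i}t],\\
D_i&=\{y\ge0:\ y_1+\dots+y_{d-1}+4^iy_d\le2dt\}.
\end{align*}
Then $R_i\subset D_i$ and $\mu_Q(R_i)\ge c\,4^{-i}t^{(d-1)/2}$. Since $(d+1)/2\le d-1$, scaling gives
$$\mu_Q(D_i)\le Ct^{(d-1)/2}\int_{[0,1]^{d-1}\times[0,4^{-i}]}|y|^{-(d-1)}\dint y\le C\,i\,4^{-i}t^{(d-1)/2}.$$
For fixed $i$ and large $n$, choose $t=t(i,n)$ with $\mu_Q(D_i)=1/n$. A sample point in $R_i$ is a vertex if no other sample point lies in $D_i$. So the expected number of vertices in $R_i$ is at least $n\mu_Q(R_i)/e\ge c/i$. The ratio $y_d/y_1$ shows that boxes with different $i$ have disjoint interiors, whatever the values of $t$. As $\sum1/i$ diverges, $\E f_0(Q_n)\to\infty$. \qed

\subsection{The Case of Orthogonal Polygons}
Let $d\ge4$ and $k\ge4$. In each of $q$ pairwise orthogonal coordinate planes, inscribe a regular $k$-gon in the unit circle. If $d$ is odd, add the poles $\pm e_d$. Let $\Xi$ be the resulting set of points and $Q^{(k)}$ its convex hull. This polytope is simplicial. A facet is obtained by choosing one edge of each polygon and, for odd $d$, one pole. So there are $f\in\{k^q,2k^q\}$ facets, and the orthogonal symmetries permute them transitively.

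\begin{proof}[Proof of Theorem \ref{th:size}(b)]
Take $k=n$. Fix a finite subset $\Xi'$ of the sphere, depending only on $d$ and avoiding the circles and poles, whose convex hull contains $\{|x|\le3/4\}$. Let $Q=[\Xi\cup\Xi']$, which has $N\asymp n$ vertices. Apply Lemma \ref{le:atom} to $Q$ with $b=1$.

Fix a facet $F$ of $Q^{(n)}$ and one further point of $\Xi$. The probability that $X_1,\dots,X_n$ avoid $\Xi'$ and hit each of these $d+1$ points is at least
$$\frac{n(n-1)\cdots(n-d)}{N^{d+1}}\Big(1-\frac{|\Xi'|+d+1}N\Big)^n\ge c$$
for large $n$. On this event $[X_1,\dots,X_n]$ is $d$-dimensional and has $F$ as a facet. By (i),
$$\liminf_{\e\to0}\E f_{d-1}(K_n^\e)\ge cn^q .$$

Next we count the facets of $Q$. The midpoint of two orthogonal or antipodal unit vectors has norm less than $3/4$, so it is interior to $Q$. The midpoint of a diagonal of one of the polygons is also interior to $Q$. Indeed, it lies in the relative interior of that polygon, which contains the interior point $0$. So a facet of $Q$ contains at most two points of $\Xi$, and if it contains two, they are neighbours on a polygon. It follows that $Q$ has at most $Cn$ facets, each with at most $C$ vertices.

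Let $m=\lceil(d+1)N\log N\rceil$. The probability that $X_1,\dots,X_m$ miss a vertex of $Q$ is at most $N^{-d}$. This event contributes at most $(m/N)^d\le C(\log n)^d$ to $\E f_{d-1}(K^\e_m)$. Outside this event, (ii) shows that for small $\e$
$$f_{d-1}(K^\e_m)\le\sum_FM_F^d ,$$
where $F$ runs over the facets of $Q$ and $M_F$ is the number of $i\le m$ with $X_i\in F$. Each $M_F$ is binomial with mean at most $C\log n$. Hence
$$\limsup_{\e\to0}\E f_{d-1}(K_m^\e)\le Cn(\log n)^d .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}(c)]
Now let $Q=Q^{(k)}$. By Lemma \ref{le:coll}, and since $Z\le n$, it suffices to find $n$ with $d+1\le n\le k^C$ and $\E f_0(Q_n)\ge cf$.

For a facet $F$ let $\ell_F$ be the affine function which vanishes on $F$ and equals $1$ at the origin. Every vertex $\xi\notin F$ has $\ell_F(\xi)\ge ck^{-2}$, and distinct vertices have Euclidean distance at least $c/k$. Put
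$$\delta=k^{-8d-20},\qquad T_F=\{x\in Q:\ell_F(x)\le\delta\},\qquad T=\bigcup_FT_F .$$
Since $T\supset Q\setminus(1-\delta)Q$ and $V$ dominates Lebesgue measure, $V(T)\ge c\delta$. Let $W$ be the set of points lying in at least two of the caps $T_F$.

Triangulate $Q$ from one vertex into at most $f$ ideal simplices. Two different facets share at most $d-1$ vertices. So in each simplex, a point of $W$ has at least two barycentric coordinates that do not exceed $\eta=Ck^2\delta$. For large $k$ neither of them is the largest coordinate. Call the largest one $\lambda_0$, and split the remaining ones as $y=(y',y'')\in[0,\eta]^2\times[0,1]^{d-2}$. By \eqref{eq:bary} and \eqref{eq:cusp}, the density of $V$ in these coordinates is at most
$$Ck^{d+1}|y|^{-(d+1)/2}\le Ck^{d+1}|y'|^{-3/4}|y''|^{-(2d-1)/4}.$$
The last factor is integrable, because $(2d-1)/4<d-2$ for $d\ge4$. Therefore $V(W)\le Cfk^{d+1}\eta^{5/4}$, and for large $k$
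$$fV(W)\le Ck^{2d+4}\delta^{5/4}=C\delta/k\le V(T).$$
The first bound on the density also gives $V(Q)\le Cfk^{d+1}$.

It follows that $V(T)\le\sum_FV(T_F)\le2V(T)$. By symmetry $p=\mu_Q(T_F)$ does not depend on $F$, so $\mu_Q(T)\le fp\le2\mu_Q(T)$. Let $n=\lfloor1/p\rfloor$. Then $d+1\le n\le k^C$ for large $k$. A sample point which is alone in some cap $T_F$ is a vertex, so
$$\E f_0(Q_n)\ge n\,\mu_Q(T)(1-p)^{n-1}\ge cf .\qedhere$$
\end{proof}

\subsection{The Case of Arbitrary Convex Bodies}
It remains to prove Theorem \ref{th:size}(a). The main step is a bound for simplices which does not depend on their size or shape. Its proof adapts the classical comparison of vertices with coordinatewise minima \cite{BKST}.

\begin{lemma}\label{le:simplex}
For every $d$-simplex $S\subset\HH^d$ and every $N\ge2$ we have $\E f_0(S_N)\le C(\log N)^d$.
\end{lemma}

\begin{proof}
We use the coordinates $\lambda$, $w$ and $y$ introduced for compact simplices, and write $\mu=\mu_S$. For $x$ in the interior of $S$ define the sectors
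$$\Sigma_i(x)=\Big\{x'\in S:\ \frac{\lambda_j'}{\lambda_j}\le\frac1{d+1}\,\frac{\lambda_i'}{\lambda_i}\ \text{ for all }j\ne i\Big\}.$$
If $x^{(i)}\in\Sigma_i(x)$ for $i=0,\dots,d$, then $x\in[x^{(0)},\dots,x^{(d)}]$. To see this, put $a_{ij}=(\lambda^{(i)}_j/\lambda_j)/(\lambda_i^{(i)}/\lambda_i)$. The map $(t_j)\mapsto(1-\sum_{i\ne j}t_ia_{ij})$ sends $[0,1]^{d+1}$ into itself. A fixed point expresses $\lambda$ as a nonnegative combination of the $\lambda^{(i)}$. Consequently
\begin{equation}\label{eq:sect}
\E f_0(S_N)\le\sum_{i=0}^dN\int_S\big(1-\mu(\Sigma_i(x))\big)^{N-1}\dint\mu(x).
\end{equation}
It suffices to bound the term $i=0$. Here $\Sigma_0(x)=\{y'\le y/(d+1)\}$, with coordinatewise order.

We first show that
\begin{equation}\label{eq:smallw}
\mu(w_j\le\e)\le C\sqrt\e\qquad\text{for }0<\e\le1/4 .
\end{equation}
By relabelling we may assume $j\ne0$. Condition on all coordinates except $u=y_j$. Then $A(1,y)=h(u)+\alpha$, where $h(u)=u^2+2\beta u$ and $\alpha,\beta>0$, and
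$$w_j=\frac{u^2+\beta u}{h(u)+\alpha}\ge\frac{h(u)}{2(h(u)+\alpha)} .$$
Define $u_1>0$ by $h(u_1)=\alpha$. If $w_j\le\e$, then $h(u)\le4\e\alpha$. Since $h(u)\ge(u/u_1)^2\alpha$ on $[0,u_1]$, this forces $u\le2\sqrt\e\,u_1$. The conditional density varies by a factor of at most $2^{(d+1)/2}$ on $[0,u_1]$, and \eqref{eq:smallw} follows.

Hence the points with some $w_j\le N^{-2}$ contribute at most $C$ to \eqref{eq:sect}. We divide the remaining points into classes. A class is specified by the integers $\lfloor\log_2w_j\rfloor$, $0\le j\le d$, and by the first edge $[v_0,v_l]$ within distance $d$ of $x$, which exists by \eqref{eq:star}. Some $w_j$ is at least $1/(d+1)$, so there are at most $C(\log N)^d$ classes.

Fix a class $\mathcal C$. For $x\in\mathcal C$ let $z(x)$ be the nearest point of the chosen edge, and put $\tau(x)=\rho(v_0,z(x))$. By \eqref{eq:w},
$$y_j(x)\asymp\frac{w_j}{w_0}\exp\big(\rho(z(x),v_0)-\rho(z(x),v_j)\big).$$
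By the triangle inequality, the exponent does not decrease as $z$ moves along the edge away from $v_0$. So if $x,x'\in\mathcal C$ and $\tau(x')\le\tau(x)$, then $y(x')\le Cy(x)$. The density $A(1,y)^{-(d+1)/2}$ decreases in each coordinate. A dilation therefore gives
$$\mu(\Sigma_0(x))\ge c\,\mu\{y'\le Cy(x)\}\ge c\,\omega(x),$$
where $\omega(x)=\mu\{x'\in\mathcal C:\tau(x')\le\tau(x)\}$. Since $\mu\{x\in\mathcal C:\omega(x)\le t\}\le t$ for all $t\ge0$, the class contributes at most
$$N\int_0^\infty e^{-c(N-1)t}\,\dint t\le C$$
to the term $i=0$ of \eqref{eq:sect}. Summing over the classes proves the lemma.
\end{proof}

We finish by triangulating, as is done for Euclidean polygons in \cite{HP}. Let $P\subset K$ be a fixed simplicial $d$-polytope, and cut it from an interior point into $f_{d-1}(P)$ simplices. A vertex of $K_n$ either lies outside $P$ or is a vertex of the hull of the sample points in one of these simplices. Conditioning on the numbers of points in the simplices, Lemma \ref{le:simplex} gives
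\begin{equation}\label{eq:key}
\E f_0(K_n)\le n\,\mu_K(K\setminus P)+C(\log n)^df_{d-1}(P).
\end{equation}
We take for $P$ an independent copy of $K_m$. By Efron's identity \cite{Efr},
$$n\,\E\mu_K(K\setminus K_m)\le m\,\E\mu_K(K\setminus K_{m-1})=\E f_0(K_m).$$
Averaging \eqref{eq:key} and using $f_0\le f_{d-1}$, we obtain
$$\E f_0(K_n)\le C(\log n)^d\,\E f_{d-1}(K_m).$$
The upper bound theorem \cite[Section 8.4]{Zie} gives $f_{d-1}\le Cf_0^q$ for every $d$-polytope. In particular $f_{d-1}(K_n)\le Cn^{q-1}f_0(K_n)$, which proves \eqref{eq:up1}.

By Markov's inequality there is a simplicial realization $P$ of $K_m$ for which both $f_0(P)$ and $n\mu_K(K\setminus P)$ are at most $3\,\E f_0(K_m)$. For this $P$, inequality \eqref{eq:key} and the upper bound theorem give \eqref{eq:up2}. \qed

\end{document}
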